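# Optimal Synthetic-Powered Multiple Testing: A Quadratic Saving in Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can suggest discoveries that a small real sample cannot establish, but a false discovery rate (FDR) guarantee must hold even when the suggestions are wrong. We determine how many real observations such a guarantee requires when testing the signs of many bounded means. Our procedure, `SynthCert`, controls the FDR at the nominal level in finite samples, under arbitrary dependence between the hypotheses and for independent synthetic data of any quality. If the synthetic data accurately predict $s$ weakly dependent effects of size at least $\theta$, it recovers them from order $1/\theta+1/(\theta^2\sqrt s)$ real observations. No valid procedure can use fewer, even with unlimited perfect synthetic data. By contrast, `SynthBH` and every other method calibrated only through the null distribution need at least order $1/(\theta^2\log s)$. For inaccurate predictions, we find the sharp sample size and the exact limiting optimal power, and one tuning-free version of `SynthCert` attains the latter.

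## 1 Introduction

Detecting an effect of size $\theta$ takes about $1/\theta^2$ observations. Large-scale studies often have far fewer, while simulators, generative models and related experiments can supply auxiliary data in bulk. One would like to base discoveries on these data and still control the FDR (Benjamini and Hochberg, 1995) if they turn out to be misleading.

Lee, Bashari, Dobriban and Romano (2026) posed this problem and proposed `SynthBH`, which lets synthetic evidence lower each real p-value by a limited amount. Under a positive dependence condition, its FDR is at most $\alpha+\varepsilon$, where $\varepsilon$ is an admission cost. Its rejections always lie within those of the real-data Benjamini–Hochberg (BH) procedure at level $\alpha+\varepsilon$. Hence even perfect synthetic data leave the order of the real sample size unchanged. Those authors list arbitrary dependence and the choice of $\varepsilon$ as open directions.

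This paper addresses the question behind theirs: *How much real data can synthetic data replace, if the FDR must be controlled whatever their quality?*

## 2 Synthetic-Powered Certificates

**Setting.** The real data $X_1,\dots,X_n$ are i.i.d. from an unknown law $P$ on $[-1,1]^m$, with mean $\mu$ and covariance $\Sigma$. We test
$$H_j:\ \mu_j\le 0,\qquad j=1,\dots,m.$$
This covers sign tests, win rates, comparisons of bounded losses, and the Bernoulli model simulated by Lee et al. (2026). The synthetic data are any random object independent of the real data.

A procedure, possibly randomized, returns a rejection set $\mathcal R$. Its false discovery proportion is $\mathrm{FDP}(\mathcal R)=|\{j\in\mathcal R:\mu_j\le0\}|/(|\mathcal R|\vee1)$. The procedure is *valid at level $\alpha$* if $\mathbb E\,\mathrm{FDP}(\mathcal R)\le\alpha$ for every $P$ and every law of the synthetic data.

From the synthetic data we form a *proposal*: a nonempty set $S$ of $s$ hypotheses, with predicted effects $a_j\in(0,1]$ for $j\in S$. Its quality is described by the unknown ratios $r_j=\mu_j/a_j$ and their empirical distribution $G_S$. In particular,
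$$\mathrm{FDP}(S)=G_S((-\infty,0]).$$

**From moments to FDR control: `SynthCert`.** When $n\ll1/\theta^2$, the real data say almost nothing about any single $r_j$. They can still reveal the first few moments of $G_S$, which bound its mass on $(-\infty,0]$. This gives an upper confidence bound on $\mathrm{FDP}(S)$, which we call a certificate. We reject the hypotheses in $S$ when the certificate is small.

**Why dependence is the obstacle.** Averaging over hypotheses reduces noise only if they are weakly dependent, and a valid procedure may not assume this. The real data must therefore also certify weak dependence. The error of that second estimate depends on fourth-order moments of the data, which seem to need a certificate of their own. Lemma 2 ends this regress: the relevant fourth-order quantity is at most the second-order one.

### 2.1 Key Contributions

**FDR control with no dependence condition and no admission cost.** `SynthCert` is valid at level $\alpha$ for all $n$ and $m$ (Theorem 1).

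**The sharp real sample size.** To recover $s$ weakly dependent effects whose predictions are at least $\theta$ and have relative error at most $\gamma$, it is necessary and sufficient to have
$$n\ \asymp\ \frac1\theta+\frac1{\theta^2\,s^{1/(2k)}}$$
real observations (Theorem 4). The integer $k$ is an explicit function of $\gamma$, the level and the target power. It equals $1$ for accurate predictions. Synthetic data can thus reduce $1/\theta^2$ to $1/\theta$, and no further.

**The exact optimal power.** For every compactly supported distribution of the ratios, we compute the limiting power of the best valid procedure. `SynthCert` attains it without knowing that distribution (Theorem 5).

**A polynomial gap from p-value methods.** In the same regime, methods calibrated only through the null distribution have limiting power at most their FDR level (Theorem 6).

## 3 Related Work

**Synthetic data and predictions in testing.** `SynthBH` builds on the guardrail framework of Bashari et al. (2026), whose output lies between the real-data outputs at levels $\alpha$ and $\alpha+\varepsilon$. Benomar et al. (2026) study consistency and robustness for tests aided by simulated data. Kania et al. (2026) study optimal tests of a global null given black-box predictions. Our target is the optimal real sample size under an FDR constraint.

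**Side information and dependence in FDR control.** Synthetic data can serve as covariates or weights (Lei and Fithian, 2018; Ignatiadis and Huber, 2021; Sun and Wang, 2026). Arbitrary dependence can be handled by a level correction or by e-values (Benjamini and Yekutieli, 2001; Wang and Ramdas, 2022). These guarantees leave the distribution of each non-null statistic unrestricted, and Theorem 6 shows what that costs. We use the fact that the observations are i.i.d. in the non-null coordinates too.

**Learning a population of effects.** It is known that counting effects is easier than locating them. Tian, Kong and Valiant (2017) recover the distribution of the biases of independent coins from its moments; see also Vinayak et al. (2019). Brennan, Vinayak and Jamieson (2020) give confidence bounds on the fraction of effects above a threshold, for independent statistics from a known family. These are the closest precursors of our certificate, and we take the use of moments from the first. Confidence bounds on the FDP of a chosen set are developed by Goeman and Solari (2011). Our certificate needs neither independence between hypotheses nor a noise model.

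**Tools.** The $\sqrt s$ gain for $k=1$ is familiar from signal detection (Baraud, 2002). Blanchard and Fermanian (2021) calibrate tests for the norm of a bounded mean vector by estimating covariance norms, which is the closest precursor of our treatment of dependence. We also use the median of means (Nemirovski and Yudin, 1983) and classical moment duality (Karlin and Studden, 1966). The lower bounds use contamination (Bahadur and Savage, 1956) and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2020).

## 4 Synthetic-Powered Multiple Testing under Arbitrary Dependence

### 4.1 Notations

For a finite array $v$, let $\operatorname{avg}v$ be the average of its entries and let $\|v\|_D=(\operatorname{avg}|v|^D)^{1/D}$. Inside such norms, $\Sigma$ is restricted to $S\times S$. The *effective size* of the proposal is
$$s_{\rm eff}=\frac{s^2}{\sum_{j,l\in S}\Sigma_{jl}^2}.$$
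It is at least $s$ when the coordinates are uncorrelated. Since $|\Sigma_{jl}|\le1$,
$$\|\Sigma\|_{2k}\le s_{\rm eff}^{-1/(2k)}.\tag{1}$$
We write $a_{\min}=\min_{j\in S}a_j$. For a law $G$ on $\mathbb R$, we write $\pi_0(G)=G((-\infty,0])$.

### 4.2 Review of Moment Bounds

Let $\mathcal P_k$ be the set of polynomials $\varphi$ of degree at most $2k$ with $\varphi(t)\ge\mathbf 1\{t\le0\}$ for all real $t$. Define
$$\Lambda_k(G)=\inf_{\varphi\in\mathcal P_k}\int\varphi\,dG\ \ge\ \pi_0(G).$$
This is the bound on the null fraction that $2k$ moments provide. We have $\Lambda_0=1$, and $\Lambda_1$ is Cantelli's bound. Rescaling $G$ by a positive factor does not change $\Lambda_k$. For compactly supported $G$, the bounds decrease to $\Lambda_\infty(G):=\pi_0(G)$, by Lemma 4 below.

### 4.3 The `SynthCert` Procedure

**Algorithm 1 (`SynthCert`).**

**Input:** Real data $X_1,\dots,X_n$, a proposal $(S,a)$, and levels $0<\delta<\alpha<1$.

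**Step 1:** Set $U_{ij}=(a_{\min}/a_j)X_{ij}$ for $j\in S$.

**Step 2:** For each $k\ge1$, let $D=2k$. Let $B$ be the least odd integer that is at least $8\log(2^k(D+1)/\delta)$, and let $b=\lfloor n/(BD)\rfloor$. If $b\ge1$, do the following.

**Step 2-1:** Form $B$ disjoint batches, each made of $D$ groups of $b$ observations. Within a batch, let $\bar U^{(g)}$ and $\bar\Omega^{(g)}$ be the averages of $U_i$ and $U_iU_i^\top$ over group $g$. Compute
$$Z_d=\operatorname{avg}_j\prod_{g=1}^d\bar U^{(g)}_j\quad(1\le d\le D),\qquad W=\operatorname{avg}_{j,l}\prod_{g=1}^D\bar\Omega^{(g)}_{jl}.$$
Let $\hat M_d$ and $\hat W$ be their medians over the batches.

**Step 2-2:** With $\lambda=17D/b$, set
$$\hat\kappa=\lambda\vee(2\hat W)_+^{1/D},\qquad \tau=\sqrt{\lambda\hat\kappa},\qquad \hat\rho=\tau\vee(2\hat M_D)_+^{1/D},\qquad h_d=\tfrac12\tau\hat\rho^{\,d-1}.$$

**Step 2-3:** Compute
$$\hat F_k=\inf\Big\{c_0+\sum_{d=1}^D\big(c_d\hat M_d+|c_d|h_d\big)\ :\ \sum_{d=0}^Dc_dt^d\in\mathcal P_k\Big\}.$$

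**Step 3:** Set $\hat F=(1\wedge\min_k\hat F_k)_+$, with $\hat F=1$ if no $k$ was used.

**Return:** $\mathcal R=S$ with probability $1\wedge\{(\alpha-\delta)/\hat F\}$, and $\mathcal R=\emptyset$ otherwise. A positive number divided by $0$ is read as $\infty$.

Here $\hat\kappa$ bounds the dependence between hypotheses, and $\hat M_d\pm h_d$ is a confidence interval for the $d$-th moment of the rescaled effects.

### 4.4 Computational Complexity

For each $k$, the statistics take $O(ns^2)$ operations. Step 2-3 is a semidefinite program with matrices of order $O(k)$, because nonnegative polynomials on a line or half-line have sum-of-squares representations. Once the proposal is formed, the cost does not depend on $m$.

### 4.5 Theoretical Guarantees

Probabilities in this subsection are conditional on the synthetic data.

**Theorem 1 (`SynthCert` controls the FDR).** *For every $P$ and every proposal, $\mathbb P\{\mathrm{FDP}(S)\le\hat F\}\ge1-\delta$. Consequently, Algorithm 1 is valid at level $\alpha$.*

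**Theorem 2 (Accuracy of the certificate).** *Fix $k\ge1$, $\varphi\in\mathcal P_k$, $R\ge1$ and $\eta>0$. There is a constant $C=C(k,\varphi,R,\eta)$ with the following property. If $a_{\min}\ge\theta$, $\|r\|_{2k}\le R$, and*
$$n\ \ge\ C\log(2/\delta)\Big(\frac1\theta+\frac{\|\Sigma\|_{2k}}{\theta^2}\Big),$$
*then $\hat F\le\int\varphi\,dG_S+\eta$ with probability at least $1-\delta$.*

For example, take $\varphi(t)=(1-t)^2$ and $\delta\le\alpha/2$. If the mean squared relative error $\operatorname{avg}(r_j-1)^2$ is at most $\alpha/4$, then order $\log(2/\delta)\{1/\theta+1/(\theta^2\sqrt{s_{\rm eff}})\}$ observations suffice to reject all of $S$ with probability $1-\delta$. The set $S$ may contain nulls.

**Remark 1 (Several proposals).** Given $L$ proposals, compute each certificate with $\delta/L$ in place of $\delta$. All of them hold together with probability at least $1-\delta$. It is therefore valid to reject any one proposal whose certificate is at most $\alpha-\delta$, chosen after seeing the real data. This rule needs no randomization, and it lets the real data choose among generators or filters.

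**Remark 2 (Keeping the real-data discoveries).** The FDP of a union is at most the sum of the two FDPs. The union of a valid level-$\alpha$ real-data procedure with `SynthCert` at level $\varepsilon$ is therefore valid at level $\alpha+\varepsilon$.

## 5 Optimality

Fix a law $G$ supported in $[-R,R]$, with $\pi_0=\pi_0(G)<1$ and $\pi_1=1-\pi_0$. For $R\theta\le1$ and any $m\ge s$, define the *benchmark* $\mathsf B(G,\theta,s)$ as follows.

- The proposal is $S=\{1,\dots,s\}$, with $a_j=\theta$.
- The ratios $r_1,\dots,r_s$ are i.i.d. from $G$, independently of the synthetic data.
- Given the ratios, all entries $X_{ij}\in\{-1,1\}$ are independent, with mean $\theta r_j$ for $j\in S$ and mean $0$ otherwise.

When $G$ is the point mass at $1$, the synthetic data may include a complete description of $P$. With $I_1=\{j:\mu_j>0\}$, the *power* is $\mathrm{Pow}=\mathbb E[|\mathcal R\cap I_1|/(|I_1|\vee1)]$. Competing procedures may know $G$, $\theta$ and $s$.

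**Theorem 3 (Limits for all valid procedures).** *In $\mathsf B(G,\theta,s)$, every procedure valid at level $\alpha$ satisfies the following.*

*(a) $\mathrm{Pow}\le\alpha(1+R\theta)^n$.*

*(b) For $k\in\{0,1,\dots,\infty\}$ and $\eta>0$, there is $c=c(G,k,\eta)>0$ such that $n\theta^2\le c\,s^{-1/(2k+2)}$ implies*
$$\Lambda_k(G)\cdot\mathrm{Pow}\ \le\ \alpha+\eta+\sqrt{\pi_0/(s\pi_1)}.$$

The case $k=\infty$, with $s=m$ and $G$ supported on $\{0,1\}$, describes uninformative synthetic data. It gives the usual requirement $n\gtrsim1/\theta^2$ when non-nulls are rare.

We now fix the quality of the predictions. For $\gamma\in[0,1)$, let $\mathcal C(\theta,s,\gamma)$ consist of all laws $P$, in any dimension, and proposals with
$$S=I_1,\qquad a_{\min}\ge\theta,\qquad\max_{j\in S}|r_j-1|\le\gamma,\qquad s_{\rm eff}\ge s.$$
In this definition $s$ is a lower bound on the effective size. Let $n^*$ be the least $n$ for which some procedure valid at level $\alpha$, given the proposal as its synthetic data, has power at least $\beta$ throughout this class.

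Let $T_k$ be the Chebyshev polynomial of the first kind, and put $t_k=T_k(1/\gamma)^2$. For $\gamma=0$, put $t_0=1$ and $t_k=\infty$ for $k\ge1$.

**Theorem 4 (Sharp real sample size).** *Let $0<\alpha<\beta<1$, and let $k\ge1$ satisfy $\alpha t_{k-1}<\beta<\alpha t_k$. Then, for all $\theta\in(0,1/2]$ and integers $s\ge1$,*
$$n^*\ \asymp\ \frac1\theta+\frac1{\theta^2\,s^{1/(2k)}},$$
*with constants depending only on $\alpha,\beta,\gamma$. `SynthCert` attains the upper bound.*

For $\alpha=0.1$ and $\beta=0.9$, the exponent $1/(2k)$ takes the following values.

| Relative error | Exponent |
|---|---|
| $\gamma<1/3$ | $1/2$ |
| $1/3<\gamma<1/\sqrt2$ | $1/4$ |
| $1/\sqrt2<\gamma<0.849$ | $1/6$ |

Less accurate synthetic data therefore still give the full quadratic saving, once there are $s\ge\theta^{-2k}$ discoveries to certify.

The next result treats each $G$ separately. It concerns $\theta=n^{-x}$ with $x>1/2$, where a single effect is undetectable.

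**Theorem 5 (Exact optimal power).** *Let $\theta=n^{-x}$ and $s=\lceil n^y\rceil$, where $x>1/2$, $x\ne1$, $y>0$, and $y/(4x-2)$ is not an integer. Put*
$$k=\Big\lfloor\frac y{4x-2}\Big\rfloor\ \text{ if }x<1,\qquad k=0\ \text{ if }x>1.$$
*As $n\to\infty$, the supremum of the power in $\mathsf B(G,\theta,s)$ over procedures valid at level $\alpha$ converges to*
$$\min\{1,\ \alpha/\Lambda_k(G)\}.$$
*The power of `SynthCert` with $\delta=\alpha/(n+1)$ has the same limit.*

This also gives the value of an admission cost. Raising the level to $\alpha+\varepsilon$ multiplies the optimal limiting power by $1+\varepsilon/\alpha$, until the power reaches one.

Finally, we compare with existing methods. Call a procedure *null-calibrated at level $\alpha$* if its FDR is at most $\alpha$ whenever:

- the columns of the real data matrix and the synthetic data are mutually independent;
- the null columns consist of i.i.d. fair signs;
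- the other columns, counted as non-null, have arbitrary laws on $\{-1,1\}^n$.

Any method that controls the FDR for all independent valid p-values, with synthetic data as side information, has this property when each p-value uses its own column.

So does `SynthBH` at level $\alpha+\varepsilon$, even with weights $w_j$ learned from the synthetic data, when its two p-values for $H_j$ use only the $j$-th real column. Indeed, Lee et al. (2026, Appendix B) show that it is BH at level $\alpha$ applied to values $v_j\ge\alpha p_j/(\alpha+w_j\varepsilon)$. These are independent given the synthetic data. The usual leave-one-out argument then bounds its FDR by $\sum_j(\alpha+w_j\varepsilon)/m=\alpha+\varepsilon$.

**Theorem 6 (Limit for null-calibrated procedures).** *If $s\to\infty$ and $n\theta^2\log s\to0$, then procedures null-calibrated at level $\alpha$ satisfy $\limsup\mathrm{Pow}\le\alpha$ in $\mathsf B(G,\theta,s)$.*

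For instance, take perfect predictions, $\theta=n^{-0.9}$ and $s=n^2$. The power of `SynthCert` tends to $1$, while that of `SynthBH` is at most $\alpha+\varepsilon+o(1)$.

## 6 Applications: Synthetic Samples and Unbounded Outcomes

Suppose the synthetic data are $N$ vectors in $[-1,1]^m$, with sample mean $a$. Let $L=\lceil\log_2(n+1)\rceil$ and $S_\ell=\{j:a_j\ge2^{-\ell}\}$ for $1\le\ell\le L$. Apply Remark 1 to the nonempty sets among these, with $\delta\le\alpha/2$, and reject the largest certified one. This rule is always valid at level $\alpha$, and it needs no knowledge of the effect sizes.

**Corollary 1.** *Suppose the synthetic vectors are i.i.d. from $P$, at least $s\ge1$ of the means are at least $\theta>0$, and $\max_j\sum_l\Sigma_{jl}^2\le\Delta$. There is $C=C(\alpha)$ such that, if*
$$N\ge\frac{C\log(2m/\delta)}{\theta^2},\qquad n\ge C\log\frac{2L}\delta\Big(\frac1\theta+\frac{\sqrt{\Delta/s}}{\theta^2}\Big),$$
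*then with probability at least $1-2\delta$ every hypothesis with $\mu_j\ge\theta$ is rejected.*

The cost $\log m/\theta^2$ of locating the effects is paid entirely in synthetic observations.

For unbounded outcomes, the saving depends on the tails. It disappears when only the second moment is bounded.

**Corollary 2.** *Let $q\ge2$. In the definitions of validity and of $\mathcal C$, replace boundedness by $\mathbb E|X_{1j}|^q\le1$ for all $j$. In $\mathcal C$ only, replace $s_{\rm eff}\ge s$ by independence of the coordinates and $|S|\ge s$. Under the conditions of Theorem 4, with $\theta\le1/4$ and constants that may depend on $q$,*
$$n^*\asymp\theta^{-q/(q-1)}+\theta^{-2}s^{-1/(2k)}.$$

## 7 Discussion

For bounded means, synthetic data can reduce the real sample size to its square root while the FDR stays at its nominal level. The remaining $1/\theta$ observations are needed to rule out rare events that shift all coordinates together.

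These are results about rates and limiting power. The constants in Algorithm 1 are large, we report no experiments, and we do not claim an advantage at moderate sample sizes. The guarantees require i.i.d. real observations and synthetic data independent of them. They do not cover conformal outlier detection, where each hypothesis has a single observation. Practical constants and the boundary cases of Theorems 4 and 5 remain open.

## A Proofs

### A.1 Confidence Intervals for the Moments

Throughout this subsection, $D=2k$ and $\lambda=17D/b$.

**Lemma 1.** *Let $V$ be a random array with entries in $[-1,1]$, viewed as a vector, with mean $\nu$. Let $\bar V^{(1)},\dots,\bar V^{(D)}$ be independent averages of $b$ independent copies of $V$. Suppose $\sigma\ge0$ and $\sigma^2\ge\lambda\|\mathbb EVV^\top\|_D$. For $1\le d\le D$, the statistic $Z=\operatorname{avg}_j\prod_{g\le d}\bar V_j^{(g)}$ satisfies*
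$$\mathbb EZ=\operatorname{avg}_j\nu_j^d,\qquad \sqrt{\operatorname{Var}Z}\le\tfrac14\sigma(\|\nu\|_D\vee\sigma)^{d-1}.$$

*Proof.* Let $\Gamma$ be the covariance matrix of $V$. Independence of the groups gives the mean of $Z$, and also $\mathbb EZ^2=\operatorname{avg}_{j,l}(\nu_j\nu_l+\Gamma_{jl}/b)^d$. Expanding and using Hölder's inequality with $d\le D$,
$$\operatorname{Var}Z=\sum_{i=1}^d\binom dib^{-i}\operatorname{avg}_{j,l}\Gamma_{jl}^i(\nu_j\nu_l)^{d-i}\le\sum_{i=1}^d\binom di\Big(\frac{\|\Gamma\|_D}b\Big)^i\|\nu\|_D^{2(d-i)}.$$

Since $D$ is even,
$$\|\mathbb EVV^\top\|_D^D=\sum_{i=0}^D\binom Di\operatorname{avg}_{j,l}\Gamma_{jl}^i\,\nu_j^{D-i}\nu_l^{D-i}.$$
Entrywise powers of $\Gamma$ are positive semidefinite by the Schur product theorem, so every term is nonnegative. Keeping only $i=D$ gives $\|\Gamma\|_D\le\|\mathbb EVV^\top\|_D$. Hence $\|\Gamma\|_D/b\le\sigma^2/(17D)$.

If $\sigma=0$, the variance is zero. Otherwise put $y=\|\nu\|_D\vee\sigma$ and $t=\sigma^2/y^2\le1$. Then
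$$\operatorname{Var}Z\le y^{2d}\Big[\Big(1+\frac t{17D}\Big)^d-1\Big]\le y^{2d}(e^{t/17}-1)\le\frac{y^{2d}\,t}{16}.\qquad\square$$

For the vectors $U_i$ of Algorithm 1, define
$$\nu=\mathbb EU_1=a_{\min}r,\qquad M_d=\operatorname{avg}_j\nu_j^d,\qquad\rho=\|\nu\|_D,\qquad\kappa=\|\mathbb EU_1U_1^\top\|_D.$$

**Lemma 2.** *The array $V=(U_{1j}U_{1l})_{j,l\in S}$ satisfies $\|\mathbb EVV^\top\|_D\le\kappa$.*

*Proof.* Take $D$ independent copies of $U_1$ and set $K=\operatorname{avg}_j\prod_{g=1}^DU_{gj}$. Expanding the powers of $K$ gives
$$\mathbb EK^2=\operatorname{avg}_{j,l}(\mathbb EU_{1j}U_{1l})^D=\kappa^D$$
and
$$\mathbb EK^4=\operatorname{avg}_{j,l,j',l'}(\mathbb EU_{1j}U_{1l}U_{1j'}U_{1l'})^D=\|\mathbb EVV^\top\|_D^D.$$
Since $|K|\le1$, we have $\mathbb EK^4\le\mathbb EK^2$. $\square$

**Lemma 3.** *With probability at least $1-\delta$, for every $k$ used in Algorithm 1,*
$$\kappa\le\hat\kappa\le2(\kappa\vee\lambda),\qquad\rho\vee\tau\le\hat\rho\le2(\rho\vee\tau),\qquad|\hat M_d-M_d|\le h_d\quad(1\le d\le D).$$

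*Proof.* Fix $k$ and put $\sigma=\sqrt{\lambda\kappa}$. Lemma 1 applies to each $Z_d$ with this $\sigma$. By Lemma 2, it also applies to $W$ with the same $\sigma$.

By Chebyshev's inequality, each of these statistics lies within twice its standard deviation of its mean with probability at least $3/4$. By Hoeffding's inequality, its median over the batches does so with probability at least $1-e^{-B/8}$. Thus, outside an event of probability at most $(D+1)e^{-B/8}\le\delta2^{-k}$,
$$|\hat W-\kappa^D|\le\tfrac12\sigma(\kappa\vee\sigma)^{D-1},\qquad|\hat M_d-M_d|\le\tfrac12\sigma(\rho\vee\sigma)^{d-1}\quad(1\le d\le D).\tag{2}$$

Since $\sigma\le\kappa\vee\lambda$, the first bound gives $2\hat W\le3(\kappa\vee\lambda)^D$. Hence $\hat\kappa\le2(\kappa\vee\lambda)$. If $\kappa\ge\lambda$, it also gives $2\hat W\ge\kappa^D$, so $\hat\kappa\ge\kappa$. If $\kappa<\lambda$, then $\hat\kappa\ge\kappa$ by definition.

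It follows that $\tau\ge\sigma$, so the second bound in (2) holds with $\tau$ in place of $\sigma$. Since $M_D=\rho^D$, the same two cases give $\rho\vee\tau\le\hat\rho\le2(\rho\vee\tau)$. The bound $|\hat M_d-M_d|\le h_d$ follows. Finally, sum the failure probabilities over $k$. $\square$

### A.2 Proof of Theorem 1

Work on the event of Lemma 3. The signs of $\nu_j$ and $\mu_j$ agree. So for every $\varphi=\sum_dc_dt^d\in\mathcal P_k$,
$$\mathrm{FDP}(S)\le\operatorname{avg}_j\varphi(\nu_j)=c_0+\sum_{d\ge1}c_dM_d\le c_0+\sum_{d\ge1}(c_d\hat M_d+|c_d|h_d).$$
Hence $\mathrm{FDP}(S)\le\hat F$. On this event, $\mathrm{FDP}(S)$ times the probability of returning $S$ is at most $\alpha-\delta$. The complementary event adds at most $\delta$ to the FDR. $\square$

### A.3 Proof of Theorem 2

We may assume $\theta=a_{\min}\le1$. We have $B\le C_k\log(2/\delta)$ for a constant $C_k$. For large $C$, it follows that $n\ge BD$, and so $b\ge n/(2BD)$. With $\xi=34D^2C_k/C$, the assumption on $n$ gives
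$$\lambda\le\xi\theta\le\xi,\qquad\lambda\|\Sigma\|_D\le\xi\theta^2.$$

Also $\rho\le R\theta$. The covariances of $U_1$ are no larger in absolute value than those of $X_1$, so $\kappa\le\|\Sigma\|_D+R^2\theta^2$. Take $C$ large enough that $\xi\le1/6$. On the event of Lemma 3,
$$\tau^2\le2\lambda(\lambda+\kappa)\le6\xi R^2\theta^2,\qquad\hat\rho\le2R\theta,\qquad2h_d\le\sqrt{6\xi}\,(2R\theta)^d.$$

Write $\varphi=\sum_dc_dt^d$. The polynomial $\varphi(\cdot/\theta)$ lies in $\mathcal P_k$, and $\nu_j/\theta=r_j$. Therefore
$$\hat F_k\le\int\varphi\,dG_S+\sum_{d\ge1}|c_d|\theta^{-d}\,2h_d\le\int\varphi\,dG_S+\sqrt{6\xi}\sum_{d\ge1}|c_d|(2R)^d.$$
The last term is at most $\eta$ once $C$ is large enough. $\square$

### A.4 Two Lemmas for the Lower Bounds

The first lemma is a form of classical moment duality.

**Lemma 4.** *Let $G$ have compact support, and let $0\le k<\infty$ and $\eta>0$. There is a compactly supported law $G'$ whose first $2k+1$ moments equal those of $G$, with $\pi_0(G')\ge\Lambda_k(G)-\eta$. Moreover, $\Lambda_k(G)\downarrow\pi_0(G)$ as $k\to\infty$.*

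*Proof.* Suppose first that $G$ has more than $k$ support points. Let $\mathcal M\subset\mathbb R^{2k+1}$ be the convex set of moment vectors of compactly supported laws, and let $v_G$ be that of $G$.

The point $v_G$ is interior to $\mathcal M$. Otherwise, a supporting hyperplane would give a nonzero polynomial $\psi\ge0$ of degree at most $2k+1$ with $\int\psi\,dG=0$. Such a polynomial has at most $k$ distinct real zeros, a contradiction.

Let $\Phi(v)$ be the supremum of $\pi_0(G')$ over compactly supported laws with moment vector $v$. This function is bounded and concave on $\mathcal M$. So there is an affine function $A\ge\Phi$ on $\mathcal M$ with $A(v_G)=\Phi(v_G)$. Evaluating at point masses gives
$$\varphi(t):=A(t,\dots,t^{2k+1})\ge\mathbf 1\{t\le0\}.$$
A nonnegative polynomial has even degree, so $\varphi\in\mathcal P_k$. Thus $\Lambda_k(G)\le\int\varphi\,dG=\Phi(v_G)$, which gives $G'$.

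Suppose next that the support is $\{x_1,\dots,x_\ell\}$, with $\ell\le k$. Take $\psi$ of degree less than $\ell$ with $\psi(x_i)=\mathbf 1\{x_i\le0\}+\eta$. By upper semicontinuity, $\psi$ dominates the indicator near the support. So $\psi+C\prod_i(t-x_i)^2\in\mathcal P_k$ for large $C$. Hence $\Lambda_k(G)\le\pi_0(G)+\eta$, and $G'=G$ works.

For the last claim, let the support lie in $[-R,R]$. By Weierstrass approximation, some polynomial $\psi$ dominates the indicator on $[-2R,2R]$ and has $\int\psi\,dG\le\pi_0(G)+\eta$. For large $k$, we have $\psi+(2t/(3R))^{2k}\in\mathcal P_k$. The added term has integral at most $(2/3)^{2k}$. $\square$

Let $Q_r$ be the law of $n$ independent signs with mean $\theta r$, and let $Q_G=\int Q_r\,dG(r)$.

**Lemma 5.** *Let $G$ and $G'$ be supported in $[-R,R]$, and suppose $z:=5nR^2\theta^2\le1$.*

1. *For $r,r'\in[-R,R]$, $\mathrm{TV}(Q_r,Q_{r'})\le\sqrt z$.*
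2. *The density $f=dQ_G/dQ_0$ satisfies $\log f(x)\ge-z-2R\theta|\sum_ix_i|$.*
3. *If the first $2k+1$ moments of $G$ and $G'$ agree, then $\mathrm{TV}(Q_G^{\otimes s},Q_{G'}^{\otimes s})\le\sqrt{2sz^{2k+2}}$.*

*Proof.* Note that $R^2\theta^2\le1/5$. For signs with means $t,t'\in[-R\theta,R\theta]$, the $\chi^2$ divergence is $(t-t')^2/(1-t'^2)\le z/n$. Part 1 follows from $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality.

For $x=\pm1$, we have $\log(1+tx)=\frac12\log(1-t^2)+x\operatorname{artanh}t$. Define $\bar t$ by $\operatorname{artanh}\bar t=\int\operatorname{artanh}(\theta r)\,dG(r)$, so that $|\bar t|\le R\theta$. Jensen's inequality gives
$$\log f(x)\ge\frac n2\log(1-R^2\theta^2)+(\operatorname{artanh}\bar t)\sum_ix_i.$$
The first term is at least $-z$, and $|\operatorname{artanh}\bar t|\le2R\theta$. This proves part 2. The same display also gives
$$f(x)\ge(1-R^2\theta^2)^{n/2}\prod_i(1+\bar tx_i)\ge\sqrt{4/5}\,\prod_i(1+\bar tx_i).$$
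That is, $Q_G\ge\sqrt{4/5}\,\bar Q$, where $\bar Q$ is the law of independent signs with mean $\bar t$.

Under $\bar Q$, the variables $e_i=(x_i-\bar t)/\sqrt{1-\bar t^2}$ are independent, with mean $0$ and variance $1$. Moreover,
$$\frac{dQ_r}{d\bar Q}=\prod_i\{1+y(r)e_i\},\qquad y(r)=\frac{\theta r-\bar t}{\sqrt{1-\bar t^2}},\qquad y(r)^2\le\frac zn.$$
Expand in the orthonormal products of the $e_i$. Since $y$ is affine, the terms of degree at most $2k+1$ agree under $G$ and $G'$. Hence
$$\chi^2(Q_{G'}\|Q_G)\le\sqrt{\tfrac54}\sum_{d\ge2k+2}\binom nd\Big(\int y^d\,d(G-G')\Big)^2\le4\sqrt{\tfrac54}\sum_{d\ge2k+2}\frac{z^d}{d!}\le4z^{2k+2}.$$
Part 3 now follows as part 1 did. $\square$

### A.5 Proof of Theorem 3

**Part (a).** Condition on the ratios, and let $P$ be the resulting law of one observation. Let $P_-$ be the point mass at $(-1,\dots,-1)$, and set
$$P'=\frac{P+R\theta\,P_-}{1+R\theta}.$$
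Every hypothesis is null under $P'$. Keeping the law of the synthetic data fixed, validity gives
$$\alpha\ge\mathbb P_{P'}(\mathcal R\ne\emptyset)\ge(1+R\theta)^{-n}\,\mathbb P_P(\mathcal R\ne\emptyset).$$
Average over the ratios and use $\mathrm{Pow}\le\mathbb P(\mathcal R\ne\emptyset)$.

**Part (b).** For finite $k$, take $G'$ from Lemma 4 with $\eta/2$ in place of $\eta$. For $k=\infty$, take $G'=G$. Enlarge $R$ so that $[-R,R]$ contains both supports, and take $c$ small enough that $z\le1$. Put $\bar\beta=\mathbb E|\mathcal R\cap S|/s$.

*Power is close to the rejection rate.* We have
$$\frac{|\mathcal R\cap I_1|}{|I_1|\vee1}\le\frac{|\mathcal R\cap I_1|}{s\pi_1}+\Big|1-\frac{|I_1|}{s\pi_1}\Big|,\qquad |I_1|\sim\mathrm{Bin}(s,\pi_1).$$
Conditioning on an event about $r_j$ changes only the law of column $j$. By Lemma 5, it changes that law by at most $\sqrt z$ in total variation. Therefore
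$$\mathrm{Pow}\le\frac1s\sum_{j\in S}\mathbb P(j\in\mathcal R\mid r_j>0)+\sqrt{\frac{\pi_0}{s\pi_1}}\le\bar\beta+\sqrt z+\sqrt{\frac{\pi_0}{s\pi_1}}.\tag{3}$$

*Validity limits the rejection rate.* All hypotheses outside $S$ are null, so rejecting them cannot lower the FDP. Hence
$$\mathrm{FDP}(\mathcal R)\ge|\{j\in\mathcal R\cap S:\ j\text{ is null}\}|/s.\tag{4}$$
Let $\mathbb P'$ denote $\mathsf B(G',\theta,s)$ with the same synthetic data, and let $\zeta=\mathrm{TV}(Q_G^{\otimes s},Q_{G'}^{\otimes s})$. Validity holds for each value of the ratios, so (4) gives
$$\alpha\ge\frac1s\sum_{j\in S}\mathbb P'(j\in\mathcal R,\ r_j\le0)\ge\pi_0(G')\,(\bar\beta-\zeta-\sqrt z).$$

Combining this with (3),
$$\Lambda_k(G)\,\mathrm{Pow}\le\alpha+\frac\eta2+2\sqrt z+\zeta+\sqrt{\frac{\pi_0}{s\pi_1}}.$$
Here $z\le5R^2c\,s^{-1/(2k+2)}$. For finite $k$, Lemma 5 gives $\zeta\le\sqrt2\,(5R^2c)^{k+1}$. For $k=\infty$, we have $\zeta=0$. So $2\sqrt z+\zeta\le\eta/2$ for small $c$. $\square$

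### A.6 Proof of Theorem 4

**Upper bound.** For $\gamma>0$, take
$$\varphi(t)=T_k\big((1-t)/\gamma\big)^2/t_k.$$
Since $T_k$ is positive and increasing on $[1,\infty)$, we have $\varphi\in\mathcal P_k$. Also $\varphi\le1/t_k$ on $[1-\gamma,1+\gamma]$. For $\gamma=0$, we have $k=1$, and $\varphi(t)=(1-t)^2$ has the same properties.

By Theorem 2 with $R=2$ and by (1), a sample size of the stated order gives power at least
$$(1-\delta)\min\Big\{1,\frac{\alpha-\delta}{1/t_k+\eta}\Big\}.$$
This exceeds $\beta$ for small constants $\delta$ and $\eta$, because $\beta<1\wedge\alpha t_k$.

**Lower bound.** Put $\ell=k-1$. We construct $G$ on $[1-\gamma,1+\gamma]$ with $\Lambda_\ell(G)\ge1/t_\ell$. For $\ell=0$, take the point mass at $1$.

For $\ell\ge1$, let $x_i=1-\gamma\cos(i\pi/\ell)$ for $0\le i\le\ell$, and let $L_i$ be the Lagrange basis at these nodes. The nodes are positive and increasing, so $L_i(0)$ has sign $(-1)^i$. The polynomial $T_\ell((1-t)/\gamma)$ equals $(-1)^i$ at $x_i$. Interpolating it at $t=0$ gives $\sum_i|L_i(0)|=\sqrt{t_\ell}$.

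Let $G$ put mass $|L_i(0)|/\sqrt{t_\ell}$ on $x_i$. Every polynomial $\psi$ of degree at most $\ell$ then satisfies
$$\psi(0)^2\le\Big(\sum_i|L_i(0)|\,|\psi(x_i)|\Big)^2\le t_\ell\int\psi^2\,dG.$$
Each $\varphi\in\mathcal P_\ell$ is nonnegative on $\mathbb R$, so it is a sum of such squares. Thus $1\le\varphi(0)\le t_\ell\int\varphi\,dG$, as claimed.

Every realization of $\mathsf B(G,\theta,s)$ belongs to $\mathcal C(\theta,s,\gamma)$. A valid procedure with power at least $\beta$ on the class therefore has $\mathrm{Pow}\ge\beta$ in this benchmark. Theorem 3(a) gives $n\ge\log(\beta/\alpha)/(2\theta)$. Theorem 3(b), with index $\ell$, $\pi_0=0$ and $\eta<\beta/t_\ell-\alpha$, gives $n>c\,\theta^{-2}s^{-1/(2k)}$. $\square$

### A.7 Proof of Theorem 5

**No valid procedure exceeds the limit.** If $x>1$, then $n\theta\to0$, and Theorem 3(a) applies. If $x<1$, then $y/(2k+2)<2x-1$, so $n\theta^2s^{1/(2k+2)}\to0$. Theorem 3(b) then applies for every $\eta>0$ and all large $n$.

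**`SynthCert` reaches the limit.** We have $\mathbb P(I_1\ne\emptyset)\to1$, and $S$ is returned with probability at least $\alpha-\delta$. This settles $k=0$.

For $k\ge1$, we have $x<1$ and $y/(2k)>2x-1$. Hence
$$\log(2/\delta)\big(\theta^{-1}+\theta^{-2}s^{-1/(2k)}\big)=o(n).$$
Choose $\varphi\in\mathcal P_k$ with $\int\varphi\,dG\le\Lambda_k(G)+\eta$. By the law of large numbers, $\int\varphi\,dG_S\to\int\varphi\,dG$ in probability. Apply Theorem 2 conditionally on the ratios. It gives $\hat F\le\Lambda_k(G)+3\eta$ with probability tending to one. Let $\eta\downarrow0$. $\square$

### A.8 Proof of Theorem 6

Fix $\eta\in(0,1)$, and let $f=dQ_G/dQ_0$. Since $z\to0$, eventually $z\le\eta/2$. By Lemma 5, $f<1-\eta$ then implies $|\sum_ix_i|>\eta/(4R\theta)$. Hoeffding's inequality gives
$$\omega:=\int(1-\eta-f)_+\,dQ_0\le2\exp\Big(-\frac{\eta^2}{32nR^2\theta^2}\Big)=o(1/s).$$
Let $A$ be the probability law with density $(f-1+\eta)_+/(\eta+\omega)$ relative to $Q_0$. The mixture $(1-\eta)Q_0+\eta A$ is within $\omega$ of $Q_G$ in total variation.

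Independently for each $j\in S$, make column $j$ null with law $Q_0$ with probability $1-\eta$. Otherwise make it non-null with law $A$. Leave the columns outside $S$ null. The resulting data are within $s\omega$ of the benchmark in total variation.

Null calibration applies conditionally on the labels, and the expected number of non-nulls is $\eta s$. So (4) gives $\alpha\ge\bar\beta-s\omega-\eta$. Inequality (3) holds for every procedure, and it yields $\limsup\mathrm{Pow}\le\alpha+\eta$. Let $\eta\downarrow0$. $\square$

### A.9 Proofs of the Corollaries

**Corollary 1.** Put $\gamma=\sqrt\alpha/2$. By Hoeffding's inequality, $\max_j|a_j-\mu_j|\le\gamma\theta/4$ with probability at least $1-\delta$. Condition on synthetic data for which this holds.

Choose $\ell$ with $\theta/4<2^{-\ell}\le\theta/2$. Then $1\le\ell\le L$, since $n\ge4/\theta$ for large $C$. The set $S_\ell$ contains every $j$ with $\mu_j\ge\theta$. On it, $|r_j-1|\le\gamma$ and $\|\Sigma\|_2^2\le\Delta/s$.

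Apply Theorem 2 with $\varphi(t)=(1-t)^2$, $\eta=\alpha/4$, and $\theta/4$ and $\delta/L$ in place of $\theta$ and $\delta$. With probability at least $1-\delta$, the certificate of $S_\ell$ is at most $\alpha/2\le\alpha-\delta$. The sets are nested, so the rejection set contains $S_\ell$. $\square$

**Corollary 2.** For the upper bound, fix a small $\xi\in(0,1)$ and put $u=(\xi\theta)^{-1/(q-1)}\ge1$. Clip each observation to $[-u,u]$, subtract $\xi\theta$, and divide by $2u$. Divide the predictions by $2u$ as well.

Clipping changes each mean by at most $u^{1-q}=\xi\theta$. So the new data lie in $[-1,1]$ and every null remains null. Theorem 1 therefore gives validity.

On the class, each ratio moves by at most $2\xi$. The new covariance has $\|\cdot\|_{2k}$ norm at most $s^{-1/(2k)}/(4u^2)$, and the new predictions are at least $\theta/(2u)$. Theorem 2 thus requires $n$ of order $u/\theta+\theta^{-2}s^{-1/(2k)}$, which is the stated rate. By continuity of the polynomial in Section A.6, the power exceeds $\beta$ when $\xi$, $\delta$ and $\eta$ are small.

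For the lower bound, the second term follows from Section A.6, because signs satisfy the moment condition. For the first, let $P$ have $m=s$ independent coordinates in $\{-1/2,1/2\}$ with mean $\theta$, and let $a_j=\theta$. Put $\omega=(2\theta^q)^{1/(q-1)}\le1/4$. Mix $P$, with weight $1-\omega$, with the point mass at $-(\theta/\omega)(1,\dots,1)$.

The mixture has nonpositive means, and its $q$-th absolute moments are at most $2^{-q}+1/2\le1$. As in Theorem 3(a), validity forces $\beta(1-\omega)^n\le\alpha$. Hence $n\ge\log(\beta/\alpha)/(2\omega)$, which is of order $\theta^{-q/(q-1)}$. $\square$
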